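\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\Ns}{{\mathscr N}}
\newcommand{\tNs}{\tilde{\mathscr N}}
\newcommand{\R}{{\mathbf R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A derivative-free proof of robust stability for linear networks with catalysts and dimers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al-Radhawi proved that when catalysts and dimers are added to a linear (mono-molecular) reaction network, the sum of the absolute velocities of the original species is a Lyapunov function for all admissible monotone kinetics. We give a short proof of this theorem in full generality. The proof compares the values of the function at the two ends of one small Euler step, using a single sign vector for both ends. It differentiates nothing and needs no earlier stability result. For the same class of networks, the underlying sign inequality also shows that bounded solutions approach the set of steady states and, if there is a positive flux, that the network is robustly non-degenerate and has no critical siphons.
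\end{abstract}

\section{Introduction}

The graph of a Biological Interaction Network (BIN) is usually known much better than its kinetics. It is therefore useful to have stability certificates that can be read off the graph. Robust Lyapunov Functions (RLFs) are certificates of this kind, since one formula serves for all monotone reaction rates \cite{PWLR,BG}. Al-Radhawi \cite{AR} studied graph modifications under which an RLF survives. The central result there, \cite[Theorem 4]{AR}, starts from a linear network with species $X_1,\dots,X_n$ and adds any finite sequence of catalysts and dimers. It asserts that the Sum-of-Currents function $V=\sum_{i=1}^n|\dot x_i|$ is an RLF for the resulting nonlinear network. This covers enzymatic cycles, kinetic proofreading and the Ribosome Flow Model.

The obstacle to a direct computation is that $V$ need not be differentiable where some $\dot x_i$ vanishes. We know of three ways around it. First, the proof in \cite{AR} divides the space of rates into regions of constant sign, differentiates inside each region, and treats the boundaries with a formula for the Dini derivative from \cite{PWLR}. Second, one can eliminate the added species through their conservation laws and check that the reduced Jacobian is a compartmental matrix. This is done in \cite[Section 5]{Sz} for closed networks with one catalyst per species. One then applies the classical theorem on compartmental systems \cite{MKO,JS}, whose shortest proof known to us combines the variational equation, the formula for the $\ell_1$ matrix measure and Coppel's inequality \cite[Sections 5 and 10.2]{Coogan}. Splitting the Jacobian into rank-one matrices \cite{BG,AAS} is a variant of this route. Third, after the same elimination, one can show that the dynamics is non-expansive in the $\ell_1$ norm, as in \cite{CT,CLS}, and compare a solution with its own time shift.

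In this work, we show that the obstacle disappears if the signs are chosen at the \emph{end} of a small step $y=x+h\dot x$. These signs remove the absolute values in $V(y)$ and in $V(x)$ at once. The difference $V(y)-V(x)$ is then an exact sum with one term per reaction, and monotonicity of the rates makes each term nonpositive. The proof has no partition into regions, no boundary case, no elimination of species and no Jacobian.

The theorem is Al-Radhawi's, and for linear networks it goes back to Maeda, Kodama and Ohta \cite{MKO}. Checking signs one reaction at a time is also the method of \cite{AR}, and pairing a difference with a sign vector is customary in $\ell_1$ contraction arguments \cite{CLS}. It is a standard property of polyhedral norms that a functional attaining the norm at a sufficiently close point also attains it at the base point. Our contribution is to use this property to apply the sign check directly to a finite difference.

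Section 2 fixes the notation. Section 3 contains the main theorem with its complete proof. Sections 4 and 5 use the same sign argument to treat global stability, non-degeneracy and persistence for this class of networks; those proofs are in the appendix. Section 6 lists applications.

\section{Background and Notation}

We work in the setting of \cite{AR}, and we quote its results with the numbering of the arXiv version.

\subsection{Biological Interaction Networks}

\subsubsection{Stoichiometry}
A BIN consists of species $X_1,\dots,X_m$ and reactions
\[
\R_k:\quad \sum_{s=1}^m\alpha_{sk}X_s\longrightarrow\sum_{s=1}^m\beta_{sk}X_s,\qquad k=1,\dots,\nu,
\]
with nonnegative integer coefficients. The species $X_s$ is a \emph{reactant} of $\R_k$ if $\alpha_{sk}>0$, and a \emph{product} if $\beta_{sk}>0$. The \emph{stoichiometry matrix} is $\Gamma=\beta-\alpha$. We write $\alpha_s$ and $\beta_s$ for the $s$th rows of $\alpha$ and $\beta$.

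\subsubsection{Kinetics}
Each reaction has a rate $R_k:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$. The rates are \emph{admissible} if:
\begin{itemize}
\item[] \textbf{AK1.} $R_k$ is $C^1$;
\item[] \textbf{AK2.} $R_k(x)=0$ if $x_s=0$ for some reactant $X_s$ of $\R_k$;
\item[] \textbf{AK3.} $\partial R_k/\partial x_s\ge0$ for each reactant $X_s$, strictly so when all reactants are present, and $\partial R_k/\partial x_s\equiv0$ for the other species.
\end{itemize}
In particular, admissible rates are monotone:
\begin{equation}\label{e.mono}
y_s\le x_s\ \text{ for every reactant $X_s$ of $\R_k$}\quad\Longrightarrow\quad R_k(y)\le R_k(x).
\end{equation}

\subsubsection{Dynamics}
The concentrations evolve in $\mathbb R^m_{\ge0}$ according to
\begin{equation}\label{e.ode}
\dot x=f(x):=\Gamma R(x).
\end{equation}
A \emph{conservation law} is a nonzero vector $d\ge0$ with $d^T\Gamma=0$. A \emph{positive flux} is a vector in $\ker\Gamma$ with all entries positive. Its existence is a standing assumption in \cite{AR}; we assume it only where stated.

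\subsection{Robust Lyapunov Functions}
A function $V\ge0$, given by a fixed expression in the rates, is an \emph{RLF} if for all admissible kinetics it is locally Lipschitz and satisfies:
\begin{enumerate}
\item $V(x)=0$ if and only if $f(x)=0$;
\item $\dot V(x):=\limsup_{h\to0^+}\big(V(x+hf(x))-V(x)\big)/h\le0$ for all $x\in\mathbb R^m_{\ge0}$.
\end{enumerate}

\section{Linear Networks and Stability-Preserving Modifications}

\subsection{Definitions}
We write $X_0$ for the empty side $\emptyset$ of a reaction, so that inflows and outflows need no separate treatment.

\begin{definition}
A network with species $X_1,\dots,X_n$ is \emph{linear} if each reaction $\R_k$ has the form $X_i\to X_j$ with distinct $i,j\in\{0,1,\dots,n\}$. We then write $k:i\to j$. The rates may be nonlinear.
\end{definition}

\begin{definition}[{\cite[Definition 3]{AR}}]
Let $X_s$ be a species of a network. \emph{Adding a dimer} of $X_s$ inserts into the existing reactions a new species with coefficient rows $(\alpha_s,\beta_s)$. \emph{Adding a catalyst} of $X_s$ inserts one with coefficient rows $(\beta_s,\alpha_s)$.
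\end{definition}

From now on, $\Ns$ is a linear network with species $X_1,\dots,X_n$. The network $\tNs$, with species $X_1,\dots,X_m$, is obtained from $\Ns$ by a finite, possibly empty, sequence of these two modifications. They may be applied repeatedly, and to species added earlier. The symbols $\Gamma,R,f$ refer to $\tNs$, and each reaction keeps its label $k:i\to j$.

The first $n$ rows of $\Gamma$ are those of $\Ns$. Hence, for $\sigma\in\mathbb R^n$ and $r\in\mathbb R^\nu$, with the convention $\sigma_0:=0$,
\begin{equation}\label{e.parts}
\sum_{i=1}^n\sigma_i(\Gamma r)_i=\sum_{k:i\to j}(\sigma_j-\sigma_i)\,r_k ,
\end{equation}
where the last sum runs over all reactions.

For $1\le l\le n$, call $X_s$ a \emph{positive copy} of $X_l$ if $(\alpha_s,\beta_s)=(\alpha_l,\beta_l)$, and a \emph{negative copy} if $(\alpha_s,\beta_s)=(\beta_l,\alpha_l)$. Every $w\in\im\Gamma$ has $w_s=w_l$ in the first case and $w_s=-w_l$ in the second.

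\begin{lemma}\label{l.copy}
Every species of $\tNs$ is a copy of one of $X_1,\dots,X_n$. Every reactant of a reaction $k:i\to j$ is a positive copy of $X_i$ (with $i\ne0$) or a negative copy of $X_j$ (with $j\ne0$).
\end{lemma}
\begin{proof}
Each original species is a copy of itself, and a dimer or catalyst of a copy is again a copy. If a positive copy of $X_l$ is a reactant of $\R_k$, then so is $X_l$, and $l=i$. If a negative copy of $X_l$ is a reactant, then $X_l$ is a product, and $l=j$.
\end{proof}

\subsection{Main Result}

The following is \cite[Theorem 4]{AR}, with the derivative condition sharpened to an inequality for a finite step.

\begin{theorem}\label{t.main}
Let $\tNs$ be obtained from a linear network with species $X_1,\dots,X_n$ by adding finitely many catalysts and dimers. Then
\[
V(x)=\sum_{i=1}^n|f_i(x)|
\]
is an RLF for $\tNs$. Moreover, for each admissible $R$ and each $x\in\mathbb R^m_{\ge0}$,
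\begin{equation}\label{e.step}
V(x+hf(x))\le V(x)\qquad\text{for all sufficiently small }h>0 .
\end{equation}
\end{theorem}

\begin{proof}
The function $V$ is locally Lipschitz by AK1. By Lemma \ref{l.copy}, every $f_s$ equals $\pm f_l$ for some $l\le n$, so $V(x)=0$ if and only if $f(x)=0$. It remains to prove \eqref{e.step}, which gives $\dot V(x)\le0$.

Put $w=f(x)$ and $y=x+hw$. By AK2, $w_s\ge0$ whenever $x_s=0$, so $y\ge0$ for small $h$. By continuity, for small $h$, $f_i(y)$ has the sign of $w_i$ whenever $w_i\ne0$. Fix such an $h$ and let
\[
\sigma_i=\sgn f_i(y)\in\{-1,0,1\},\qquad i=1,\dots,n .
\]
Then $\sigma_if_i(y)=|f_i(y)|$ and also $\sigma_iw_i=|w_i|$, the latter being trivial when $w_i=0$. Therefore \eqref{e.parts} gives
\begin{equation}\label{e.diff}
V(y)-V(x)=\sum_{k:i\to j}(\sigma_j-\sigma_i)\big(R_k(y)-R_k(x)\big).
\end{equation}
Let $X_s$ be a reactant of $k:i\to j$. By Lemma \ref{l.copy}, $w_s=w_i$ or $w_s=-w_j$, so
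\begin{equation}\label{e.sign}
(\sigma_j-\sigma_i)w_s=\sigma_jw_i-|w_i|\le0
\qquad\text{or}\qquad
(\sigma_j-\sigma_i)w_s=\sigma_iw_j-|w_j|\le0 .
\end{equation}
Thus, in the step from $x$ to $y$, no reactant of $\R_k$ increases if $\sigma_j>\sigma_i$, and none decreases if $\sigma_j<\sigma_i$. By \eqref{e.mono}, every term of \eqref{e.diff} is nonpositive.
\end{proof}

\begin{remark}
The empty sequence of modifications gives the result for linear networks, \cite[Theorem 1]{AR}, so that case needs no proof of its own. The proof in \cite{AR} is written out for at most one catalyst and one dimer per species, and for constant inflow rates. The argument above makes neither simplification.
\end{remark}

\begin{remark}
The proof of \eqref{e.step} uses only that the rates are nonnegative and continuous and satisfy AK2 and \eqref{e.mono}. If such rates are also locally Lipschitz, all the conclusions of Theorem \ref{t.main} hold for them. An example is a rate proportional to the smallest reactant concentration.
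\end{remark}

\section{Global Stability and Robust Non-degeneracy}

\subsection{Global stability}
An RLF need not decrease strictly. For this reason \cite{AR} also verifies \emph{LaSalle's principle}, which requires $V$ to vanish along any bounded solution on which $\dot V$ vanishes identically. Choosing the signs at the end of a long time interval, instead of a short step, gives the following form of \cite[Theorem 10]{AR}.

\begin{theorem}\label{t.global}
Let $\tNs$ and $V$ be as in Theorem \ref{t.main}, with admissible kinetics. Then $V(x(t))\to0$ along every solution of \eqref{e.ode} that is bounded on $[0,\infty)$. In particular, each such solution approaches the set of steady states, and LaSalle's principle holds.
\end{theorem}

The proof does not track how the signs of the $\dot x_i$ change in time. Its last step, integrating a signed sum of velocities and using boundedness, is also that of \cite{AR}. A related theorem for analytic systems that are non-expansive in a polyhedral norm is proved in \cite{DS}.

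\subsection{Robust non-degeneracy}
Let $\mathcal K$ be the set of $\nu\times m$ matrices $K$ with $K_{ks}>0$ if $X_s$ is a reactant of $\R_k$, and $K_{ks}=0$ otherwise. It contains the Jacobians of admissible rates at positive states. A network is \emph{robustly non-degenerate} if $\Gamma K$ is injective on $\im\Gamma$ for every $K\in\mathcal K$.

\begin{theorem}\label{t.nondeg}
Let $\tNs$ be as in Theorem \ref{t.main}. If it has a positive flux, then it is robustly non-degenerate.
\end{theorem}

This is close to the classical description of singular compartmental matrices \cite{JS}. We deduce it from \eqref{e.sign}, whereas \cite{AR} studies non-degeneracy through expansions of minors.

\begin{remark}
Theorem 16 of \cite{AR} concerns the wider class of \emph{robustly $P_0$} networks, those for which all principal minors of $-\Gamma K$ are nonnegative for every $K\in\mathcal K$. It states that several modifications preserve robust non-degeneracy within that class. We do not reprove it, and its clause on adding $X\rightleftharpoons\emptyset$ needs a further hypothesis. Indeed, the network
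\[
\emptyset\to S,\qquad S+E\to C\to E
\]
is the chain $\emptyset\to S\to C\to\emptyset$ with a catalyst of $C$, so Theorem \ref{t.nondeg} applies to it. Now add $C\rightleftharpoons\emptyset$. With the species ordered as $S,E,C$,
\[
-\Gamma K=\begin{bmatrix}a&b&0\\ a&b&-q\\ -a&-b&q+p\end{bmatrix},\qquad a,b,q>0,
\]
where $p=0$ before the addition and $p>0$ after it. The $2\times2$ principal minors are $0$, $a(q+p)$ and $bp$, and the determinant is $0$. Both networks are thus robustly $P_0$, and both have the all-ones flux. But $\Gamma$ has rank $3$ after the addition, so the enlarged network is degenerate. If instead $X\rightleftharpoons\emptyset$ is added to the linear network, before any catalysts or dimers, Theorem \ref{t.nondeg} still applies.
\end{remark}

\section{Persistence}
A nonempty set $P$ of species is a \emph{siphon} if every reaction with a product in $P$ has a reactant in $P$. A siphon is \emph{critical} if it does not contain the support of a conservation law. The absence of critical siphons is the graphical criterion for persistence, that is, non-extinction of species, due to Angeli, De Leenheer and Sontag \cite{ADS}.

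\begin{theorem}\label{t.pers}
Let $\tNs$ be as in Theorem \ref{t.main}. If it has a positive flux, then it has no critical siphons.
\end{theorem}

This recovers the catalyst and dimer case of \cite[Theorem 22, part 1]{AR}, with no separate hypothesis on the siphons of $\Ns$. Closed, strongly connected networks with one catalyst per species were treated in \cite[Section 4]{Sz}.

\section{Applications}
The following examples are from \cite{AR}. In each of them, every reaction of the linear network lies on a directed cycle, possibly through $\emptyset$. Summing the indicator vectors of these cycles gives a positive flux, so Theorems \ref{t.main}--\ref{t.pers} all apply.

\subsection{Post-translational modification (PTM) cycles}
Replacing $X_i\to X_j$ by $X_i\rightleftharpoons C\to X_j$, with a new species $C$, keeps a network linear. Adding a catalyst $E$ of $C$ then gives $X_i+E\rightleftharpoons C\to X_j+E$. We may add all the complexes first and all the enzymes afterwards. Doing so for every reaction of a reversible star or chain, with a separate enzyme for each reaction, produces the PTM star and the PTM chain.

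\subsection{$T$-cell kinetic proofreading}
Take the linear network $A\rightleftharpoons C_0\to C_1\to\dots\to C_N$ together with $C_l\to A$ for $1\le l\le N$. Adding a dimer $B$ of the receptor $A$ replaces $A$ by $A+B$ everywhere. This is McKeithan's network, with ligand $B$.

\subsection{The Ribosome Flow Model}
Take the chain $\emptyset\to X_1\to\dots\to X_n\to\emptyset$ and add a catalyst $Y_i$ of each $X_i$. The reactions become $Y_1\to X_1$, $X_i+Y_{i+1}\to X_{i+1}+Y_i$ for $i<n$, and $X_n\to Y_n$. Here the inflow rate depends on the state through $Y_1$. In \eqref{e.diff} it is an ordinary term with $i=0$.

\section{Conclusion}
For linear networks with added catalysts and dimers, the Sum-of-Currents theorem reduces to the identity \eqref{e.diff} and the sign inequality \eqref{e.sign}. Taking the signs after the step, rather than before it, removes the need for nonsmooth calculus and for any differentiation of the rates.

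\section*{Appendix: Proofs}

\subsubsection*{Proof of Theorem \ref{t.global}}
Let $v(t)=V(x(t))$. Since $V$ is locally Lipschitz and $x(t+h)=x(t)+hf(x(t))+o(h)$, the function $v$ is locally Lipschitz, and its upper right Dini derivative is $\dot V(x(t))\le0$. Hence $v$ is non-increasing and has a limit $c\ge0$. By boundedness and AK1, there are constants $L$ and $D$ such that, for all $t,t'\ge0$,
\[
\sum_{k,s}\frac{\partial R_k}{\partial x_s}(x(t))\le L,\qquad \sum_{i=1}^n|x_i(t)-x_i(t')|\le D .
\]

Fix $a\ge0$ and $T>0$. Put $w(t)=f(x(t))$, $\sigma_i=\sgn w_i(a+T)$ for $1\le i\le n$, and $\varphi(t)=\sum_{i=1}^n\sigma_iw_i(t)$. Then $\varphi(a+T)=v(a+T)$.

Let $X_s$ be a reactant of $k:i\to j$. By Lemma \ref{l.copy}, $(\sigma_j-\sigma_i)w_s$ is at most $|w_i|-\sigma_iw_i$ or at most $|w_j|-\sigma_jw_j$. Either bound is one of the nonnegative terms of $v-\varphi=\sum_{l=1}^n(|w_l|-\sigma_lw_l)$. So \eqref{e.parts} and AK3 give, for $t\ge a$,
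\[
\dot\varphi=\sum_{k:i\to j}\sum_s\frac{\partial R_k}{\partial x_s}\,(\sigma_j-\sigma_i)w_s\le L(v-\varphi)\le L\big(v(a)-\varphi\big).
\]
Thus $e^{Lt}(v(a)-\varphi(t))$ is non-decreasing for $t\ge a$, and
\[
v(a)-\varphi(t)\le e^{LT}\big(v(a)-v(a+T)\big),\qquad a\le t\le a+T .
\]
The integral of $\varphi$ over this interval is $\sum_{i=1}^n\sigma_i(x_i(a+T)-x_i(a))\le D$. Averaging over the interval therefore gives
\[
v(a)\le \frac DT+e^{LT}\big(v(a)-v(a+T)\big).
\]
Letting $a\to\infty$ yields $c\le D/T$. Since $T$ is arbitrary, $c=0$.

It follows that every limit point of the solution is a steady state. Finally, if $\dot V(x(t))\equiv0$, then $v$ is constant, and hence zero. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{t.nondeg}}
Taking $r$ in \eqref{e.parts} to be a positive flux shows that, for $\tau\in\mathbb R^n$ with $\tau_0:=0$,
\begin{equation}\label{e.flux}
\tau_j\ge\tau_i\ \text{ for all }k:i\to j\quad\Longrightarrow\quad\tau_j=\tau_i\ \text{ for all }k:i\to j .
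\end{equation}
Let $K\in\mathcal K$ and $w\in\im\Gamma$ satisfy $\Gamma Kw=0$, and put $\sigma_i=\sgn w_i$ for $1\le i\le n$. By \eqref{e.parts},
\[
0=\sum_{k:i\to j}\sum_sK_{ks}(\sigma_j-\sigma_i)w_s .
\]
Inequality \eqref{e.sign} used only $w\in\im\Gamma$, $|\sigma_l|\le1$ and $\sigma_lw_l=|w_l|$. Hence every term here is nonpositive, and so every term vanishes.

If $k:i\to j$ has $\sigma_i\ne0$, the term with $s=i$ gives $\sigma_j=\sigma_i$. In particular, $|\sigma_j|\ge|\sigma_i|$ for every reaction, and \eqref{e.flux} turns this into an equality. So $\sigma_j=\sigma_i$ holds also when $\sigma_i=0$. Since $w\in\im\Gamma$, \eqref{e.parts} now gives $\sum_{i=1}^n|w_i|=\sum_{i=1}^n\sigma_iw_i=0$. By Lemma \ref{l.copy}, $w=0$. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{t.pers}}
Let $P$ be a siphon. If $P$ contains a positive and a negative copy of the same species, then the sum of their concentrations is conserved, and $P$ is not critical. Otherwise, for $1\le i\le n$, let $\sigma_i$ be $1$, $-1$ or $0$ according as $P$ contains a positive copy, a negative copy or no copy of $X_i$. Since $P$ is nonempty, $\sigma\ne0$.

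Suppose that $\sigma_j>\sigma_i$ for some $k:i\to j$. Then $\sigma_j=1$ or $\sigma_i=-1$, so $\R_k$ has a product in $P$. Also $\sigma_i\ne1$ and $\sigma_j\ne-1$, so $\R_k$ has no reactant in $P$ by Lemma \ref{l.copy}. This contradicts the definition of a siphon. Hence \eqref{e.flux} applies to $\tau=-\sigma$, and $\sigma_j=\sigma_i$ for every reaction.

For each $i$ with $\sigma_i\ne0$, choose one copy of $X_i$ in $P$. Its row of $\Gamma$ is $\sigma_i$ times the $i$th row, so the chosen rows sum to zero by \eqref{e.parts}. This gives a conservation law supported in $P$. \hfill$\square$

\end{document}
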